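# Preference Ambiguity: How Many Feature-wise Probabilities Share One Banzhaf Explanation?

Claude

*Autonomous unpublished manuscript*

## Abstract

Preference Banzhaf explains a prediction using a separate coalition-forming probability for each of $d$ features. These probabilities have been read as the attention of the model. We ask whether they can be recovered from the model and its explanation. Outside degenerate cases, the largest number of preferences that share one explanation is exactly the number of derangements of $d$ objects. For interactions of order at most $k$, it is the number of derangements with fewer than $k$ excedances. Our construction also shows that the McKelvey–McLennan maximum for totally mixed Nash equilibria is attained, in every format, by games in which all players receive the same payoff. Ambiguity is also typical: for a Gaussian game and a uniform preference, the count is $(d!)^{1/2+o(1)}$ with high probability. One more number, the intercept of the uncentered regression, removes the ambiguity almost everywhere.

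## 1 Introduction

A feature attribution depends on the model and on the settings of the explainer. When those settings carry a meaning of their own, an auditor will want to know whether the attribution reveals them.

Preference Banzhaf [1] is a natural place to ask this. Let $v$ be a real function on the subsets of $N=\{1,\dots,d\}$, with $d\ge2$. If feature $j$ joins a coalition with probability $w_j$, feature $i$ receives

$$\psi_v(w)_i=\sum_{S\subseteq N\setminus i}\ \prod_{j\in S}w_j\prod_{j\notin S\cup i}(1-w_j)\,\big[v(S\cup i)-v(S)\big].\tag{1}$$

There are $d$ settings and $d$ outputs, so a parameter count suggests that $w$ can be recovered. Recovery would be useful, since [1] tunes $w$ to the model and interprets it as attention. We therefore ask: **given the game, how many preferences produce the same explanation?**

Our results are the following.

- We find the exact worst case for every dimension and interaction order, with an explicit extremal polynomial (Theorems 1 and 2).
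- We show that common-interest games can have as many regular totally mixed equilibria as arbitrary games (Theorem 3).
- We prove that typical ambiguity is, on a logarithmic scale, the square root of the worst case (Theorem 4).
- We show that the regressions of [1], which have identical slopes, differ in what they reveal about $w$ (Theorem 5).

## 2 Related Work

### 2.1 Game-Theoretic XAI

The index (1) also appears in Marichal and Mathonet [2], who derive it from a regression and identify it with the gradient of Owen's multilinear extension [3]. Equal probabilities give the weighted Banzhaf values of [4]. Inverse problems for such indices usually fix the index and ask about the game [5, 6]. We fix the game and ask about the index. We know of no earlier count of the resulting ambiguity.

### 2.2 Counting Critical Points and Equilibria

Kouchnirenko [7] counted the complex critical points of a generic polynomial with given support. Our upper bound follows from his theorem. The difficulty is to make all those points real.

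McKelvey and McLennan [8] solved the corresponding reality problem for totally mixed Nash equilibria; see [9, 10] for recent work. They choose each player's equations separately, which is not possible when the equations are the partial derivatives of one function. Their number was recently identified with the complex critical point count for a single multilinear function [11]. Theorem 3 attains that count over the reals.

Our construction uses Viro's patchworking, as applied to critical points by Itenberg and Shustin [12] (see also [13]). Their correspondence concerns a polynomial divided by a generic monomial. We need the polynomial itself, for which only some simplices contribute. The new step is that the alcove triangulation [14, 15] has exactly enough contributing simplices to meet Kouchnirenko's bound. The alternating sum that counts them is of the kind used for local $h$-vectors [16].

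Square-root phenomena are known for the *expected* number of real roots of *independent* random equations [17, 18]. Theorem 4 concerns a gradient system and holds with high probability. Its upper bound uses the Kac–Rice method [19], and its lower bound is a volume argument in the spirit of planting [20]. Theorem 5(a) applies the classical biduality argument [21].

## 3 Method

### 3.1 Definition

A *preference* is a point $w\in(0,1)^d$. The multilinear extension of $v$ is

$$F_v(w)=\sum_S v(S)\prod_{j\in S}w_j\prod_{j\notin S}(1-w_j)=\sum_S a_Sw^S,\qquad w^S=\prod_{j\in S}w_j .$$

Differentiating gives $\psi_v=\nabla F_v$. The *order* of $v$ is the degree of $F_v$. The *ambiguity* of $w$ is

$$A_v(w)=\#\{w'\in(0,1)^d:\psi_v(w')=\psi_v(w)\}.$$

A point is *regular* if $\nabla^2F_v$ is invertible there. A game is *nonsingular* if it has a regular point, in which case almost every point is regular.

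We allow restrictions on which features interact. For each nonempty interval $I=\{i,\dots,j\}\subseteq N$, choose an integer $1\le c_I\le |I|$, and write $x(I)=\sum_{l\in I}x_l$. These choices define an *interval family* and a polytope:

$$\mathcal K=\{S:|S\cap I|\le c_I\text{ for all }I\},\qquad P=\{x\in\mathbb R^d_{\ge0}:x(I)\le c_I\text{ for all }I\}.$$

Let $\mathcal G(\mathcal K)$ be the space of games with $a_S=0$ for $S\notin\mathcal K$. For example, $c_N=k$ and $c_I=|I|$ otherwise gives the games of order at most $k$. The *Newton number* is

$$\nu(\mathcal K)=\sum_{J\subseteq N}(-1)^{d-|J|}\,|J|!\,\operatorname{vol}_{|J|}(P\cap\mathbb R^J),\tag{2}$$

where the volume for $J=\emptyset$ is $1$.

### 3.2 Worst-Case Ambiguity

**Theorem 1. Exact Worst Case.** *Let $\mathcal K$ be an interval family and $\nu=\nu(\mathcal K)$.*

*(a) For $v\in\mathcal G(\mathcal K)$, at most $\nu$ regular preferences share an explanation. If $v$ is nonsingular, then $A_v(w)\le\nu$ for almost every $w$.*

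*(b) For $0<t\le(2d)^{-2d^2}$, the polynomial*

$$G_t(x)=\sum_{S\in\mathcal K}t^{h(S)}x^S,\qquad h(S)=\sum_{I\text{ interval}}|S\cap I|^2,\tag{3}$$

*has $\nu$ real nondegenerate critical points.*

*(c) Let $b\in\mathbb R^d$, and let $B\subseteq(0,1)^d$ be nonempty and open. Arbitrarily close to the additive game $S\mapsto\sum_{i\in S}b_i$, there is $v\in\mathcal G(\mathcal K)$ with the following property. For all $(v',b')\in\mathcal G(\mathcal K)\times\mathbb R^d$ near $(v,b)$, the equation $\psi_{v'}(w)=b'$ has exactly $\nu$ complex solutions, all regular and all in $B$.*

The maximum is therefore attained on an open set of games and explanations. If every $b_i$ is positive, the games can be taken monotone.

An *excedance* of a permutation $\pi$ is an index $i$ with $\pi(i)>i$. Let $D(d,k)$ count the derangements of $N$ with fewer than $k$ excedances. Then $D_d=D(d,d)\sim d!/e$ counts all derangements.

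**Theorem 2. Ambiguity as a Derangement Count.** *For games of order at most $k$, where $2\le k\le d$,*

$$\nu=D(d,k)=\sum_{r=0}^{k-1}(-1)^r\binom dr(k-r)^r(k-r-1)^{d-r}.\tag{4}$$

For fixed $k$, this is $(1-o(1))(k-1)^d$, asymptotically the whole Bézout bound.

In [1], preferences are motivated by players who decide whether to join. If every player is paid $v(S)$, the totally mixed equilibria of that decision problem are the preferences whose explanation is zero. The connection extends to any number of strategies.

**Theorem 3. Common Interest Attains the Equilibrium Maximum.** *Consider $n\ge2$ players, where player $j$ has $m_j+1\ge2$ strategies. Let $c$ be the coefficient of $\prod_jz_j^{m_j}$ in $\prod_j(\sum_{l\ne j}z_l)^{m_j}$. A nonempty open set of common payoff tensors gives games with exactly $c$ totally mixed Nash equilibria, all regular.*

By [8], $c$ is the maximum number of regular totally mixed equilibria over all games of this format. The coefficient formula is stated in [9, Theorem 2.7].

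### 3.3 Typical Ambiguity

**Theorem 4. Square-Root Law.** *Let the values $v(S)$ be independent standard Gaussians, and let $w$ be an independent uniform preference. For every $\varepsilon>0$, as $d\to\infty$,*

$$\Pr\Big[d^{(1/2-\varepsilon)d}\le A_v(w)\le d^{(1/2+\varepsilon)d}\Big]\to1.\tag{5}$$

Equivalently, $\log A_v(w)/\log D_d\to1/2$ in probability.

### 3.4 Recovery with an Intercept

In [1], $\psi_v(w)$ is computed as the slope of a regression on centered masks, with or without an intercept, or on uncentered masks with an intercept. The centered intercept is $F_v(w)$. The uncentered one is

$$\beta_v(w)=F_v(w)-w\cdot\psi_v(w).$$

**Theorem 5. What the Intercepts Reveal.**

*(a) If $v$ is nonsingular, almost every $w$ is the only preference with its pair $(\beta_v,\psi_v)$. Otherwise, almost every $w$ shares this pair with a continuum of preferences.*

*(b) For $d\ge5$, there are a nonsingular game and a nonempty open set of $w$ for which $D_{d-2}$ preferences produce the pair $(F_v(w),\psi_v(w))$.*

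Appendix A proves all five theorems.

## 4 Examples

### 4.1 Quantitative Evaluation

With a fixed replacement value, the raw score of an ensemble of depth-$k$ trees is a game of order at most $k$. Conversely, every such game comes from an ensemble on binary features, with one tree per monomial. Table 1, computed from (4), thus gives sharp bounds for these ensembles.

**Table 1: Largest number of regular preferences with one explanation**

| $d$ | $k=2$ | $k=3$ | $k=4$ | $k=6$ | $k=d$ |
|---|---|---|---|---|---|
| 4 | 1 | 8 | 9 | – | 9 |
| 6 | 1 | 52 | 213 | 265 | 265 |
| 8 | 1 | 240 | 3,601 | 14,593 | 14,833 |
| 10 | 1 | 1,004 | 43,869 | 970,985 | 1,334,961 |

### 4.2 Qualitative Evaluation

**Opposite attention.** In the three-player majority game, the preferences $(0.7,0.3,0.3)$ and $(0.3,0.7,0.7)$ both give the explanation $(0.42,0.58,0.58)$. Their uncentered intercepts, $-0.258$ and $-0.322$, tell them apart.

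**Exceptional preferences.** Adapting the product construction of [8], let $d=2m$, let $q_j=j/(m+1)$, and take

$$F_v(w)=\sum_{j=1}^m\prod_{i=1}^d(w_i-q_j).$$

Suppose each $q_j$ occurs exactly twice in $w$. Every product then has two vanishing factors, so $\psi_v(w)=0$ and $\beta_v(w)=0$. The Hessian has exactly one nonzero entry in each row and column, so $w$ is regular. There are $d!/2^{d/2}$ such preferences. Hence "almost every" cannot be dropped from Theorem 5(a).

## 5 Conclusion

A Preference Banzhaf explanation can be compatible with factorially many preferences, both in the worst case and for random games. An attention reading of $w$ therefore cannot in general be reconstructed from the attribution alone. For a nonsingular game, reporting the uncentered intercept identifies almost every preference.

## 6 Limitations and Future Directions

Our results concern exact values. Theorem 5 provides neither an efficient algorithm nor a tolerance to sampling noise. The coefficients in (3) vary widely in size, and the Gaussian game is not a model of trained predictors. We do not know whether the Newton number is attained for every downward-closed family of interactions.

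## A Proofs

We use the following observation several times.

**Lemma 1.** *If $v$ is nonsingular, preimages of null sets under $\psi_v$ are null. For almost every $w$, all real solutions of $\psi_v(w')=\psi_v(w)$ are regular.*

*Proof.* The nonregular points form the zero set of a nonzero polynomial, which is null. The regular points are covered by countably many open sets on which $\psi_v$ is a diffeomorphism. This proves the first claim. For the second, apply it to the set of critical values of $\psi_v$, which is null by Sard's theorem. ∎

### A.1 Proof for Theorem 1

We identify sets with their indicator vectors. We use Kouchnirenko's theorem on polynomials [7] in the following form.

> Let $\mathcal A\subset\mathbb Z_{\ge0}^d$ be finite and contain the origin and a nonzero point of each coordinate axis. There is a nonempty Zariski-open set $\mathcal U$ of polynomials supported in $\mathcal A$ that have finitely many critical points in $\mathbb C^d$. Their number, with multiplicity, is the right side of (2) for $P=\operatorname{conv}\mathcal A$.

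The real polynomials in $\mathcal U$ are open and dense among real polynomials supported in $\mathcal A$.

**Step 1: Alcoves.** The hyperplanes $x(I)=m$, for intervals $I$ and integers $m$, cut $\mathbb R^d$ into simplices called *alcoves*. In the coordinates $y_j=x_1+\dots+x_j$, this is the standard triangulation of each unit cube by the order of the fractional parts. So alcoves are unimodular lattice simplices [14, 15].

The polytope $P\subseteq[0,1]^d$ is full-dimensional and bounded by such hyperplanes, so it is a union of alcoves. In particular, $P=\operatorname{conv}\mathcal K$. For an alcove in $P$:

$$\text{every facet hyperplane through }0\text{ is a coordinate hyperplane.}\tag{6}$$

Indeed, the hyperplane has the form $x(I)=0$. Since $x\ge0$ on $P$, the facet lies in $\{x_i=0\}$ for every $i\in I$.

Call an alcove in $P$ *free* if none of its facets lies in a coordinate hyperplane.

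**Step 2: There are $\nu$ free alcoves.** Fix $J\subseteq N$. The face $P\cap\mathbb R^J$ is triangulated by $|J|!\operatorname{vol}_{|J|}(P\cap\mathbb R^J)$ unimodular simplices of dimension $|J|$. Let $\tau$ be one of them, and let $\Delta\subseteq P$ be an alcove having $\tau$ as a face.

Exactly $d-|J|$ facets of $\Delta$ contain $\tau$. Their hyperplanes contain $\mathbb R^J$, so by (6) they are the hyperplanes $x_i=0$ for $i\notin J$. Near a relative interior point of $\tau$, the alcove therefore coincides with $\{x_i\ge0:i\notin J\}$. Hence $\Delta$ is unique.

Conversely, if an alcove in $P$ has a facet in $x_i=0$ for each $i\notin J$, these facets meet in such a simplex $\tau$. So exactly $|J|!\operatorname{vol}_{|J|}(P\cap\mathbb R^J)$ alcoves have all these facets. By inclusion–exclusion, the number of free alcoves is (2).

**Step 3: Each free alcove gives a critical point.** Let $\Delta$ be free, with vertices $\alpha_0,\dots,\alpha_d$ and barycentric coordinates $\mu=(\mu_0,\dots,\mu_d)$. Each $\mu_r$ has the form $\pm(x(I)-m)$ with $0\le m\le d$. On $\{0,1\}^d$ it thus takes integer values of absolute value at most $d$. By (6), every entry of $\lambda=\mu(0)$ is nonzero.

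Choose integers $m_I$ with $m_I\le x(I)\le m_I+1$ on $\Delta$, and put

$$g(x)=\sum_I\big(x(I)-m_I\big)\big(x(I)-m_I-1\big).$$

At a lattice point, each summand is a nonnegative even integer. All summands vanish exactly when the point lies in $\Delta$, that is, when it is a vertex. With $h(x)=\sum_Ix(I)^2$, the difference $h-g$ is affine. Therefore

$$h(\alpha)=g(\alpha)+\sum_r\mu_r(\alpha)h(\alpha_r).$$

Introduce a variable $x_0$ and set $u_r=x_0t^{h(\alpha_r)}x^{\alpha_r}$. By unimodularity, $(x_0,x)\mapsto u$ is a diffeomorphism of $(\mathbb R\setminus0)^{d+1}$. In these coordinates,

$$x_0t^{h(\alpha)}x^\alpha=t^{g(\alpha)}u^{\mu(\alpha)}.$$

Consider the system

$$x_0G_t(x)=1,\qquad x_0x_i\,\partial_iG_t(x)=0\quad(i\in N).\tag{7}$$

It reads $\sum_{\alpha\in\mathcal K}t^{g(\alpha)}u^{\mu(\alpha)}(1,\alpha)=(1,0)$. Applying the linear isomorphism $(1,\alpha)\mapsto\mu(\alpha)$ turns it into

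$$u+R(u)=\lambda,\qquad R(u)=\sum_{\alpha\in\mathcal K\setminus\Delta}t^{g(\alpha)}u^{\mu(\alpha)}\mu(\alpha).\tag{8}$$

On the box $\|u-\lambda\|_\infty\le\frac12$ we have $\frac12\le|u_r|\le2d$. Hence

$$\sum_{\alpha\in\mathcal K\setminus\Delta}\big|t^{g(\alpha)}u^{\mu(\alpha)}\big|\le2^dt^2(2d)^{d(d+1)}\le(2d)^{-8}.\tag{9}$$

It follows that $\|R\|_\infty\le d(2d)^{-8}<\frac12$ and $\|DR\|_{\infty\to\infty}\le2d^2(d+1)(2d)^{-8}<\frac12$. So $u\mapsto\lambda-R(u)$ is a contraction of the box. Its fixed point solves (8), and $I+DR$ is invertible there.

Thus (7) has a real solution with invertible Jacobian. At that solution the Jacobian is block diagonal, with blocks $G_t(x)$ and $x_0\operatorname{diag}(x)\nabla^2G_t(x)$. So $x$ is a nondegenerate critical point.

By (9) and $|u_r|\ge\frac12$, the $d+1$ terms of $G_t(x)$ with largest absolute value are those indexed by the vertices of $\Delta$. Different free alcoves therefore give different points. This proves (b).

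**Step 4: Part (a).** Regular preferences with explanation $b$ are nondegenerate critical points of $F_v(w)-b\cdot w$, which is supported in $\mathcal K$. Any finite number of them survive a small perturbation into $\mathcal U$, so there are at most $\nu$. Lemma 1 gives the second statement.

**Step 5: Part (c).** Choose a real $G\in\mathcal U$ close enough to $G_t$ to retain its $\nu$ real nondegenerate critical points. Every real polynomial near $G$ with support in $\mathcal K$ also has $\nu$ such points, and has no other complex critical point.

Fix $w^0\in B$ and define $v$ by

$$F_v(w)=b\cdot w+\epsilon\,G\big(\gamma(w-w^0)\big).$$

Since $\mathcal K$ is closed under taking subsets, the substitution is a linear automorphism of the polynomials supported in $\mathcal K$. For large $\gamma$, it moves all critical points of $G$ into $B$. For $(v',b')$ near $(v,b)$, the polynomial $F_{v'}-b'\cdot w$ corresponds to a polynomial near $G$. Finally, $\epsilon>0$ can be arbitrarily small. ∎

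### A.2 Proof for Theorem 2

For $|J|=j$, we have $P\cap\mathbb R^J=\{x\in[0,1]^j:\sum x_i\le k\}$. By Laplace's classical formula (see [14]), $j!$ times its volume is

$$\sum_{r=0}^{k-1}(-1)^r\binom jr(k-r)^j.$$

This is the number of permutations of $J$ with fewer than $k$ descents, or equally with fewer than $k$ excedances. Extend these permutations by fixing $N\setminus J$. Then (2) is the inclusion–exclusion formula that removes fixed points, so $\nu=D(d,k)$.

To obtain (4), substitute the displayed sum into (2), use $\binom dj\binom jr=\binom dr\binom{d-r}{j-r}$, and sum over $j$ by the binomial theorem. ∎

### A.3 Proof for Theorem 3

Let $d=\sum_jm_j$, and split $N$ into consecutive intervals $N_j$ of sizes $m_j$. Set $c_{N_j}=1$, and $c_I=|I|$ for all other intervals.

Use the coordinates in $N_j$ for the probabilities of all but one of player $j$'s strategies. Expected common payoffs are then exactly the polynomials supported in $\mathcal K$. Totally mixed equilibria are their critical points in the product $B$ of open simplices. Such an equilibrium is regular when the Jacobian of the indifference equations, which is the Hessian, is invertible.

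Theorem 1(c) with $b=0$ gives $\nu$ equilibria. Each $P\cap\mathbb R^J$ is a product of standard simplices, so

$$\nu=\sum_{0\le e_j\le m_j}(-1)^{d-|e|}\frac{|e|!}{\prod_je_j!}\prod_j\binom{m_j}{e_j},\qquad |e|=\sum_je_j.$$

Expanding $\prod_j\big((\sum_lz_l)-z_j\big)^{m_j}$ shows that this equals $c$. ∎

### A.4 Proof for Theorem 4

Put $y=2w-\mathbf 1\in Q=(-1,1)^d$. By orthogonality of the Walsh transform, $F_v=2^{-d/2}f(y)$, where $f(y)=\sum_T\xi_Ty^T$ and the $\xi_T$ are independent standard Gaussians.

Write $H=\nabla^2f$ and $A=A_v$. The letter $C$ denotes absolute constants, and $d$ is large. "With high probability" means with probability $1-o(1)$, uniformly in the fixed point $y$.

Let $s_i=\sqrt{1+y_i^2}$ and $\sigma=\prod_is_i\in[1,2^{d/2}]$. The vectors $(1,y_i)/s_i$ and $(-y_i,1)/s_i$ form an orthonormal basis of $\mathbb R^2$. In the tensor product of these bases, $\xi$ has independent standard Gaussian coordinates $\zeta_T$. Since $f(y)=\langle\xi,\bigotimes_i(1,y_i)\rangle$,

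$$\partial_if=\sigma s_i^{-2}(\zeta_i+y_i\zeta_\emptyset),\qquad H_{ij}=\sigma s_i^{-2}s_j^{-2}M_{ij},\qquad M=W+L-L^\circ.\tag{10}$$

Here $W$ is symmetric with zero diagonal and $W_{ij}=\zeta_{ij}$. The matrix $L_{ij}=y_i\zeta_j+y_j\zeta_i+y_iy_j\zeta_\emptyset$ has rank at most two, and $L^\circ$ is its diagonal part.

We use two standard facts [22]. The empirical spectral distribution of $W/\sqrt d$ converges in probability to the semicircle law on $[-2,2]$. Also, $\mathbb E\|W\|^d\le(C\sqrt d)^d$.

**Lemma 2.** *Fix $\varepsilon>0$ and $y\in Q$. With high probability:*

1. $\|\nabla f\|_2\le\sigma\sqrt d\log d$;
2. $d^{-3}\le|M_{ij}|\le d$ *for all* $i\ne j$;
3. $\|M^{-1}\|\le d^9$;
4. $|\det M|\ge d^{(1-\varepsilon)d/2}$.

*Proof.* Item 1 follows from $\mathbb E\|\nabla f\|_2^2\le d\sigma^2$. Item 2 follows from a union bound, since $M_{ij}$ is a centered Gaussian with variance in $[1,4]$.

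For item 3, note that $\det M$ is a nonzero polynomial in the $\zeta_T$, so $M$ is almost surely invertible. Condition on everything except $\zeta_{ij}$. Then $p(\zeta_{ij})=\det M$ has degree at most two, and $2(M^{-1})_{ij}=p'/p$. The event $|(M^{-1})_{ij}|>d^3$ forces $\zeta_{ij}$ to lie within $d^{-3}$ of a root of $p$, so it has probability at most $2d^{-3}$.

With high probability, all off-diagonal entries of $M^{-1}$ are therefore at most $d^3$ in absolute value. For $j\ne i$, the identity $(MM^{-1})_{ji}=0$ and item 2 then give $|(M^{-1})_{ii}|\le d^8$. This proves item 3.

For item 4, fix a small $\kappa>0$. The semicircle density is at most $1/\pi$. So with high probability, at most $2\kappa d$ singular values of $W$ are below $2\kappa\sqrt d$. Also with high probability, $\|L^\circ\|\le\kappa\sqrt d$. By Weyl's inequalities, at most $2\kappa d+2$ singular values of $M$ are then below $\kappa\sqrt d$. Using item 3,

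$$|\det M|\ge(\kappa\sqrt d)^{d-2\kappa d-2}\,d^{-9(2\kappa d+2)}=d^{(1/2-19\kappa-o(1))d}.$$

Take $\kappa\le\varepsilon/40$. ∎

**Lower bound.** Fix $f$, and let $m=d^{(1/2-\varepsilon)d}$. For integers $0\le j\le d/2$, let $B_j$ be the set of $y\in Q$ at which $2^j\le\sigma<2^{j+1}$, items 1 and 4 hold, and $A\le m$.

On $B_j$, the map $\nabla f$ is at most $m$-to-one. Its image lies in a ball of radius $2^{j+1}\sqrt d\log d$, whose volume is at most $(10\cdot2^j\log d)^d$. By (10), its Jacobian determinant has absolute value at least $2^{jd}4^{-d}d^{(1-\varepsilon)d/2}$. The area formula gives

$$\operatorname{vol}(B_j)\le m\,(40\log d)^d\,d^{-(1-\varepsilon)d/2}=\big(40\,d^{-\varepsilon/2}\log d\big)^d.$$

The sum over $j$ tends to zero. By Lemma 2 and Fubini's theorem, $\Pr[A\le m]\to0$.

**Upper bound.** Fix $y$. For $y'\in Q$, set $\delta=y'-y$ and $Z(y')=\nabla f(y')-\nabla f(y)$. Let $r$ be the third largest of the numbers $|\delta_i|$, and let $U=\{y'\in Q:r>30^{-d}\}$. Primes mark quantities evaluated at $y'$.

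Expand $f(y+\delta)=\sum_T\eta_T\delta^T$. Then $\eta=\bigotimes_i\left(\begin{smallmatrix}1&y_i\\0&1\end{smallmatrix}\right)\xi$, so $4^{-d}I\preceq\operatorname{Cov}\eta\preceq4^dI$. Moreover,

$$Z_i=\sum_{T\ni i,\ |T|\ge2}\eta_T\,\delta^{T\setminus i}.\tag{11}$$

*Step 1: With high probability, $y$ is the only zero of $Z$ outside $U$.* By Markov's inequality, $\sum_T|\eta_T|\le5^d$ with high probability. Assume this and Lemma 2.

Suppose $Z(y')=0$ and $r\le30^{-d}$. Relabel so that $|\delta_1|$ and $|\delta_2|$ are the two largest. The equations $Z_1=Z_2=0$ give $|\eta_{12}|\,\|\delta\|_\infty\le2r5^d$. Since $|\eta_{12}|=|H_{12}|\ge d^{-3}/4$, we get $\|\delta\|_\infty\le8d^36^{-d}$.

Now (11) gives $\|H\delta\|_\infty\le5^d\|\delta\|_\infty^2$. Since $\|H^{-1}\|\le4d^9$,

$$\|\delta\|_\infty\le32\,d^{13}(5/6)^d\,\|\delta\|_\infty.$$

For large $d$, this forces $\delta=0$.

*Step 2: For $y'\in U$, the covariance $\Gamma$ of $Z(y')$ satisfies*

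$$\sqrt{\det\Gamma}\ge C^{-d}\,\sigma'^{\,d}\,\|\delta\|_\infty^{d-5}.\tag{12}$$

Let $\theta$ be a unit vector. The coefficient of $\eta_{ij}$ in $\theta\cdot Z$ is $c_{ij}=\theta_i\delta_j+\theta_j\delta_i$. Choose distinct $i,j,l$ with $|\theta_i|\ge d^{-1/2}$ and $|\delta_j|,|\delta_l|\ge r$. The identity

$$2\theta_i\delta_j\delta_l=\delta_lc_{ij}+\delta_jc_{il}-\delta_ic_{jl}$$

shows that one of these coefficients has absolute value at least $r^2/(3\sqrt d)$. So every eigenvalue of $\Gamma$ is at least $4^{-d}r^4/(9d)\ge C^{-d}$.

All but five eigenvalues obey a bound that retains the scale $\sigma'$. Put $p_i=1+y_iy_i'>0$. Differentiating $\mathbb E[f(y)f(y')]=\prod_lp_l$ gives

$$\mathbb E[\partial_if(y)\,\partial_jf(y')]=\frac{\mathbf 1_{i=j}+y_i'y_j}{p_ip_j}\prod_lp_l .$$

Let $\rho_i=p_i/(s_is_i')\in(0,1]$. Then $1-\rho_i^2=\delta_i^2/(s_is_i')^2\ge\delta_i^2/4$. Relabel so that $\rho_1\le\rho_2\le\cdots$.

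Consider vectors $\theta$ with $\theta_1=\theta_2=0$ that are orthogonal to $(y_i/s_i^2)_i$, $(y_i'/s_i'^2)_i$ and $(y_i/p_i)_i$. They form a subspace of codimension at most five. On it,

$$\theta^{\mathsf T}\Gamma\theta=\sum_{i\ge3}\theta_i^2\,(q_i^2+q_i'^2-2\tau_iq_iq_i'),\qquad q_i=\frac{\sigma}{s_i^2},\quad\tau_i=\rho_i^{-2}\prod_l\rho_l .$$

For $i\ge3$ we have $\tau_i\le\rho_1\rho_2/\rho_i\le\rho_1$. Each parenthesis is therefore at least $(1-\rho_1^2)q_i'^2\ge(\sigma'\|\delta\|_\infty/4)^2$. By the min-max principle, $d-5$ eigenvalues are at least this large. Combining the two bounds with $\sigma'\le2^{d/2}$ proves (12).

*Step 3: Counting zeros in $U$.* Let $X$ be the number of regular zeros of $Z$ in $U$, and let $\varphi_t$ be the density of $\mathcal N(0,tI)$. Each regular zero has a neighborhood that $Z$ maps diffeomorphically onto a neighborhood of $0$. A change of variables and Fatou's lemma give

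$$\mathbb EX\le\liminf_{t\to0}\int_U\mathbb E\big[\,|\det H'|\,\varphi_t(Z(y'))\,\big]\,dy'.\tag{13}$$

Since $L'$ has rank at most two, (10) gives

$$|\det H'|\le\sigma'^{\,d}\,\|M'\|^2\,\|W'-L'^\circ\|^{d-2}\le\sigma'^{\,d}d^2\,\Phi,\qquad\Phi=\Big(\tfrac1d\|M'\|+\|W'-L'^\circ\|\Big)^d .$$

The function $\Phi$ is convex in $\xi$. It satisfies $\Phi^{1/d}\le2\|W'\|+9\|(\zeta'_\emptyset,\zeta'_1,\dots,\zeta'_d)\|_2$, so $\mathbb E\Phi\le(C\sqrt d)^d$.

Reweight the law of $\xi$ by $\varphi_t(Z(y'))$ and normalize. The result is a centered Gaussian with covariance at most $I$. Adding an independent centered Gaussian restores the original law, so by Jensen's inequality the reweighted mean of $\Phi$ is at most $\mathbb E\Phi$. Hence

$$\mathbb E[\Phi\,\varphi_t(Z)]\le\mathbb E\Phi\cdot\mathbb E\varphi_t(Z)\le(C\sqrt d)^d(\det\Gamma)^{-1/2}.$$

Substituting this and (12) into (13),

$$\mathbb EX\le C^dd^{d/2}\int_{\|\delta\|_\infty\le2}\|\delta\|_\infty^{5-d}\,d\delta .$$

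The integral equals $d\,2^d\int_0^2s^4\,ds$. So $\mathbb EX\le C^dd^{d/2}$, uniformly in $y$.

The game is almost surely nonsingular. By Lemma 1, all zeros of $Z$ are regular for almost every pair $(f,y)$. Step 1 then gives $A=1+X$ with probability $1-o(1)$, and Markov's inequality completes the proof. ∎

### A.5 Proof for Theorem 5

**Part (a).** Suppose $v$ is nonsingular. Cover the regular points by countably many open sets on which $\psi_v$ has a smooth inverse $\omega_m$. Put

$$\ell_m(b)=\beta_v(\omega_m(b))=F_v(\omega_m(b))-b\cdot\omega_m(b).$$

The chain rule gives $\nabla\ell_m=-\omega_m$. Therefore

$$E_{mn}=\{b:\ell_m(b)=\ell_n(b),\ \omega_m(b)\ne\omega_n(b)\}$$

is the zero set of a function whose gradient does not vanish on it, and so is null.

If two distinct regular preferences share $(\beta_v,\psi_v)$, their explanation lies in some $E_{mn}$. By Lemma 1, almost every $w$ has an explanation that avoids all these sets and has only regular preimages. Such a $w$ is determined by its pair.

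Now suppose $v$ is not nonsingular. Off a closed null set, $\nabla^2F_v$ has constant rank less than $d$. By the constant rank theorem, each remaining preference lies on a nonconstant smooth curve along which $\psi_v$ is constant. Along this curve, $d\beta_v=-w\cdot d\psi_v=0$.

**Part (b).** By Theorems 1 and 2, there is a game $u$ on $d-2$ features and a nonempty open set $O$ of regular preferences with ambiguity $D_{d-2}$. Rescale $u$ so that $|F_u|<1/6$ on the cube. Write $w=(z,p,q)$ and define

$$F_v(z,p,q)=q\,\big(p+F_u(z)\big),\qquad\text{so that}\qquad\psi_v=\big(q\,\psi_u(z),\ q,\ p+F_u(z)\big).$$

The Hessian determinant is $-q^{d-2}\det\nabla^2F_u(z)$, so $v$ is nonsingular.

Take $z\in O$, $p\in(1/3,2/3)$ and $q\in(0,1)$. Each of the $D_{d-2}$ preferences $z'$ with $\psi_u(z')=\psi_u(z)$ gives a preference $(z',\,p+F_u(z)-F_u(z'),\,q)$ with the same explanation as $w$. These preferences also share $F_v$, because $F_v$ is the product of the last two coordinates of $\psi_v$. ∎
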